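# A square-root bound on the degrees of freedom of low N-tubal rank tensors and the sampling cost of the MPCP relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

The N-tubal rank collects the tubal ranks of all mode-pair unfoldings of an $N$th-order tensor. It is the prior underlying tensor completion with the minimax $p$-th order concave penalty (MPCP). Each unfolding merges $N-2$ modes into one Fourier tube, and this step is shown here to make the prior unexpectedly rigid. Tensors of side $n$ whose N-tubal rank is at most $r$ in every entry have $O(r^{\lceil N/2\rceil}n^{\lfloor N/2\rfloor})$ degrees of freedom. At fixed rank, this is at most of the order of the square root of the number of entries. Transforming the merged modes separately would leave $\Theta(r^2n^{N-2})$. An explicit construction shows that the bound is sharp at orders three, four and five, and at order seven when $r\ge9$. At the other orders, the exponent of $n$ is located between $\lceil N/3\rceil$ and $\lfloor N/2\rfloor$. Finally, the MPCP relaxation loses this saving: for every choice of its parameters, it needs $\Omega(rn^{N-1})$ Gaussian measurements. For fifth-order tensors of fixed rank, the rank model succeeds with $O(n^2)$ measurements, while the relaxation needs $\Omega(n^4)$.

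## 1 Introduction

Color videos and light fields are tensors of order four and five. Recovering them from partial information requires a low-dimensional model, and the tubal rank induced by the tensor singular value decomposition (t-SVD) [1] is a common choice. An $n\times n\times L$ tensor of tubal rank $r$ has $r(2n-r)L$ degrees of freedom. Lu et al. [2] proved that a proportional number of Gaussian measurements suffices for convex recovery.

To reach higher orders, Zheng et al. [3] introduced the N-tubal rank and its convex relaxation, the weighted sum of tensor nuclear norms (WSTNN). For each pair of modes, the other modes are merged into one tube and the tubal rank is recorded. Zhang and Zheng [4] relaxed the same rank model with the non-convex MPCP function and reported improved completion at orders three, four and five. Their derivation raises a question: how small is the set of tensors of low N-tubal rank at these orders, and how much of the saving survives the relaxation?

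The available bounds are far apart. Each entry of the N-tubal rank is at most the CP rank [3], so there are at least $n$ degrees of freedom. A single unfolding gives the upper bound $2rn^{N-1}$. Yu et al. [5] studied simultaneous tubal ranks at order three, where no modes are merged, and Wang et al. [6] proved error bounds for related multi-orientation norms. No better dimension bound for $N\ge4$ appears to have been published. On the side of relaxations, Oymak et al. [7] and Mu et al. [8] showed that a sum of convex norms is often no better than its best term. The MPCP objective is not a sum of norms. The contributions of this paper are threefold.

First, the number of degrees of freedom is bounded by $O(r^{\lceil N/2\rceil}n^{\lfloor N/2\rfloor})$ at every order. The cause is the merging of modes. With the separable Fourier transform of [9], the number is $\Theta(r^2n^{N-2})$.

Second, linear spaces of low N-tubal rank tensors with dimension $\Omega(r^{N-\lceil N/3\rceil}n^{\lceil N/3\rceil})$ are constructed. This settles orders three, four and five, where the answers are $\Theta(r^2n)$, $\Theta(r^2n^2)$ and $\Theta(r^3n^2)$. A fifth mode therefore costs a factor $r$, not a factor $n$. The exact exponent remains open for $N=6$ and $N\ge8$.

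Third, the rank model and its MPCP relaxation are separated under Gaussian measurements. The lower bound for the relaxation holds for all concave singular value penalties of the same form.

Section 2 fixes the notation. The upper bound is proved in Section 3 and the lower bound in Section 4. The two recovery models are analyzed in Section 5. Section 6 isolates the effect of merging, and Section 7 concludes.

## 2 Preliminaries

Throughout, $N\ge3$, $n\ge3$, $1\le r\le n$ and $\omega=e^{2\pi\sqrt{-1}/n}$. Calligraphic letters such as $\mathcal B$ denote real $N$th-order tensors, with each index in $\{0,\dots,n-1\}$. The constants in $\lesssim$, $\gtrsim$, $O$, $\Omega$ and $\Theta$ depend only on the order.

**Definition 2.1 (Mode-$q$ unfolding and N-tubal rank [3, 4]).** Let $q$ label a pair of modes $a<b$, and let $s_1<\dots<s_{N-2}$ be the other modes. The unfolding $\mathcal B_{<q>}$ is the $n\times n\times n^{N-2}$ tensor that has $\mathcal B_{j_1,\dots,j_N}$ at position $(j_a,j_b,\sum_i j_{s_i}n^{i-1})$. Its *Fourier slices* $\bar{\mathcal B}_{<q>}^{(j)}$ are its frontal slices after a discrete Fourier transform (DFT) along the third mode. Their largest rank is the tubal rank $\operatorname{rank}_t(\mathcal B_{<q>})$. The N-tubal rank is the vector of these $N(N-1)/2$ tubal ranks.

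**Definition 2.2 (MPCP function and tensor $p$-th order $\tau$ norm [4]).** For $\tau>1$, $0<p<1$ and $x\ge0$, put
$$
\psi_{\tau,p}(x)=\int_0^x\max\{1-y^p/\tau,0\}\,dy,\qquad
\|\mathcal B_{<q>}\|_{\tau p}=\frac1{n^{N-2}}\sum_{j}\sum_i\psi_{\tau,p}\big(\sigma_i(\bar{\mathcal B}_{<q>}^{(j)})\big).
$$

**Definition 2.3 (Degrees of freedom).** Let $\mathfrak T_r$ be the real algebraic set of tensors with $\operatorname{rank}_t(\mathcal B_{<q>})\le r$ for all $q$. Its dimension is denoted by $D_N(n,r)$.

It is convenient to regard tensors as polynomials. Let $V$ be the space of complex polynomials in one variable of degree less than $n$. Let $V_M=V^{\otimes M}$, with variables $z_1,\dots,z_M$. The tensor $\mathcal B$ is identified with
$$f=\sum\mathcal B_{j_1,\dots,j_N}z_1^{j_1}\cdots z_N^{j_N}\in V_N.$$
For $w\ne0$, put
$$E^d(w)=\{t\in\mathbb C:t^{n^d}=w\},\qquad E(w)=E^1(w).$$
For fixed $d$, different values of $w$ give disjoint sets. Moreover, $E^{d+1}(w)$ is the union of the sets $E^d(x)$ over $x\in E(w)$.

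Let $g\in V_M$, $A\subset\{1,\dots,M\}$ and $d=M-|A|$. Define $g^A[t]$ by substituting $t,t^n,\dots,t^{n^{d-1}}$ for the variables outside $A$, in increasing order. This is a polynomial in $t$ of degree less than $n^d$ with coefficients in $V_{|A|}$, and it is zero only if $g=0$. The abbreviations $g[t]$, $g^a[t]$ and $g^{ab}[t]$ stand for $A=\emptyset$, $\{a\}$ and $\{a,b\}$. The Fourier slices for the pair $a<b$ are exactly the coefficient matrices of
$$f^{ab}[t],\qquad t\in E^{N-2}(1).$$

Let $g|_x$ be the result of setting the last variable equal to $x$. Then
$$(g|_x)^A[t]=g^A[t]\qquad\text{if }M\notin A\text{ and }t\in E^{d-1}(x),\tag{1}$$
$$(g|_x)^{A\setminus\{M\}}[t]=g^A[t]\big|_x\qquad\text{if }M\in A,\text{ for all }t.\tag{2}$$
Applied to a subspace, each of these operations denotes its image.

**Remark 2.1.** In a Fourier slice, the last merged variable takes a value $x\in E(1)$, the one before it takes a value in $E(x)$, and so on. These shifts are the twiddle factors of Cooley and Tukey [10]. Different unfoldings therefore constrain the same polynomial on different sets of roots of unity. The upper bound exploits this by counting zeros, in the spirit of the discrete uncertainty principle [11].

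## 3 Upper bound on the degrees of freedom

**Theorem 3.1 (Square-root bound).** For all $N$, $n$ and $r$,
$$D_N(n,r)\lesssim r^{\lceil N/2\rceil}n^{\lfloor N/2\rfloor}.$$

The proof bounds tangent spaces by induction on the order. It requires one definition and five lemmas.

**Definition 3.1 (Admissible and thin spaces).** Let $W\subset V_M$ be a subspace and let $w\neq0$.

**1.** $W$ is *admissible at $w$* if, for all $a<b$ and $t\in E^{M-2}(w)$, there are subspaces $U,U'\subset V$ of dimension at most $r$ with
$$W^{ab}[t]\subset U\otimes V+V\otimes U'.$$

**2.** $W$ is *$\rho$-thin at $w$* if $\dim W^a[t]\le\rho$ for all $a$ and all $t\in E^{M-1}(w)$.

Let $P_M$ be the largest dimension of an admissible space, over all $w$. Let $F_M(\rho)$ be the largest dimension of a space that is admissible and $\rho$-thin at the same $w$. Both properties pass to subspaces. By (1), they also pass from $W$ at $w$ to $W|_x$ at $x$, for every $x\in E(w)$.

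Fix an ordering of each set $E(w)$. For $x\in E(w)$, put
$$\operatorname{in}_xW=\{g|_x:\ g\in W,\ g|_{x'}=0\text{ for all }x'<x\text{ in }E(w)\}.$$
A polynomial that vanishes for $n$ values of its last variable is zero, so
$$\dim W=\sum_{x\in E(w)}\dim\operatorname{in}_xW.\tag{3}$$
For a subspace $U\subset V$, call $x$ a *pivot* of $U$ if $\operatorname{in}_xU\ne0$. By (3), $U$ has exactly $\dim U$ pivots in each $E(w)$.

**Lemma 3.1 (Pivots).** Let $h\in U\otimes V+V\otimes U'$.

**1.** If $h|_{x'}=0$ for all $x'<x$ and $x$ is not a pivot of $U'$, then $h|_x\in U$.

**2.** Order $E(w)\times E(w)$ lexicographically, comparing last coordinates first. If $(v,x)$ is the first point at which $h\ne0$, then $v$ is a pivot of $U$ or $x$ is a pivot of $U'$.

*Proof.* **1.** Apply to the first factor any linear functional that vanishes on $U$. The result lies in $U'$ and vanishes before $x$, so it also vanishes at $x$.

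**2.** If $x$ is not a pivot of $U'$, then $h|_x\in U$, and the first non-zero value of $h|_x$ is at $v$. ∎

**Lemma 3.2 (Orders two and three).** $F_2(\rho)\le2r\rho$ and $P_3\le8r^2n$.

*Proof.* For $M=2$, regard the elements of $W$ as matrices of values on $E(w)\times E(w)$. By Lemma 3.1, they are determined by at most $r$ pivot rows and $r$ pivot columns. Each of these ranges over a space of dimension at most $\rho$.

For $M=3$, order $E(w)\times E(w)\times E(w)$ lexicographically, again starting from the last coordinate. Then $\dim W$ is the number of points $(x_1,x_2,x_3)$ that are the first non-zero point of some element of $W$.

Such a point is also the first non-zero point in each of the three coordinate planes through it. By Lemma 3.1, for each $c\in\{1,2,3\}$ there is $\phi(c)\ne c$ such that $x_{\phi(c)}$ is one of at most $r$ points determined by $c$, $\phi(c)$ and $x_c$. There are eight maps $\phi$. For each of them, some $c$ makes $c,\phi(c),\phi(\phi(c))$ distinct. Each map therefore accounts for at most $nr^2$ points. ∎

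The next lemma is the rank-preserving construction of Forbes and Shpilka. Their argument is included for completeness.

**Lemma 3.3 ([12], Section 4).** Let $U\subset V$ have dimension at most $r$. For all but at most $rn$ values of $y$, no non-zero element of $U$ vanishes at all of $y,\omega y,\dots,\omega^{r-1}y$.

*Proof.* Take a basis $u_1,\dots,u_k$ with distinct degrees $e_i<n$. The polynomial $\det[u_i(\omega^{j-1}y)]_{i,j\le k}$ has degree at most $\sum e_i\le rn$. Its coefficient in degree $\sum e_i$ is a non-zero multiple of the Vandermonde determinant of the distinct numbers $\omega^{e_i}$. Every exceptional $y$ is a root of this non-zero polynomial. ∎

The following lemma turns rank conditions on one set of points into rank conditions at all points. It is an elementary form of the degree count for minimal polynomial bases [13].

**Lemma 3.4 (Transfer of rank conditions).** Let $\ell\ge1$ and $0\le\mu\le n$ be integers, and let $G\subset\mathbb C$ satisfy $(n-\mu)\ell\le|G|\le n\ell$. For each $t\in G$, let $U(t)\subset V$ have dimension at most $r$. Let $K_d$ be the space of $V$-valued polynomials $h$ of degree less than $d$ with $h(t)\in U(t)$ for all $t\in G$.

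Then there are integers $\rho_j\ge0$, for $\mu<j<n$, such that $\sum_j\rho_j\le rn$ and
$$\dim\{h(x):h\in K_{(n-j)\ell}\}\le\rho_j\qquad\text{for every }x\in\mathbb C.$$

*Proof.* Put $\lambda_d=\dim K_d-\dim K_{d-1}$. Multiplication by $t$ embeds $K_d/K_{d-1}$ in $K_{d+1}/K_d$, so $\lambda_d$ is non-decreasing. Evaluation at $x$ annihilates $(t-x)K_{d-1}\subset K_d$, so its image on $K_d$ has dimension at most $\lambda_d$.

Take $\rho_j=\lambda_{(n-j)\ell}$. Monotonicity gives
$$\ell\rho_j\le\dim K_{(n-j+1)\ell}-\dim K_{(n-j)\ell},$$
and hence $\ell\sum_j\rho_j\le\dim K_{(n-\mu)\ell}$. An element of $K_{(n-\mu)\ell}$ is determined by its values on $G$, so this dimension is at most $rn\ell$. ∎

**Lemma 3.5 (Removal of the last mode).** Let $M\ge4$, let $\ell=n^{M-3}$, and let $W\subset V_M$ be admissible at $w$. There are subspaces $W_x\subset W|_x$ and integers $0\le\mu_x\le n$, indexed by $x\in E(w)$, such that $\sum_x\mu_x\le(M+1)rn$ and the following hold.

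**1.** $\dim W-\sum_x\dim W_x$ is at most a sum of $rn$ terms of the form $\dim (W|_x)|_y$, with $x\in E(w)$ and $y\in E(x)$.

**2.** For each $a\le M-2$, $\dim W_x^a[t]\le r$ at all but at most $\mu_x\ell$ points $t\in E^{M-2}(w)$.

**3.** For every $y$ and every $h\in W_x|_y$, the polynomial $h[t]$ vanishes at all but at most $\mu_x\ell$ points of $E^{M-2}(w)$.

**4.** Let $Z\subset W_x|_y$ be a subspace, and let $S$ consist of $\mu_x$ points of $E(w')$, where $w'\ne w$. Then $\dim Z\le\sum_{v\in S}\dim Z|_v$.

*Proof.* For $a<M$ and $t\in E^{M-2}(w)$, write
$$W^{aM}[t]\subset U_a(t)\otimes V+V\otimes U_a'(t).$$
Lemma 3.1 and (2) give
$$(\operatorname{in}_xW)^a[t]\subset U_a(t)\quad\text{unless }x\text{ is a pivot of }U'_a(t).\tag{4}$$
Let $\delta_{a,x}$ be the fraction of points $t$ for which $x$ is such a pivot. Then $\sum_x\delta_{a,x}\le r$.

Let $\gamma(y)$ be the fraction of points $t$ for which $y$ is exceptional for $U_{M-1}(t)$ in Lemma 3.3. Then $\sum_{y\in E^2(w)}\gamma(y)\le rn$. Choose $y_x\in E(x)$ minimizing $\gamma$, so that $\sum_x\gamma(y_x)\le r$. Define
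$$W_x=\{g\in\operatorname{in}_xW:\ g|_{\omega^iy_x}=0\text{ for }0\le i<r\},$$
$$\mu_x=\min\Big\{n,\ \Big\lceil n\gamma(y_x)+n\sum_{a<M}\delta_{a,x}\Big\rceil\Big\}.$$
Then $\sum_x\mu_x\le Mrn+n\le(M+1)rn$.

**1.** This follows from (3) and the definition of $W_x$.

**2.** This follows from (4), since $|E^{M-2}(w)|=n\ell$.

**3.** Let $g\in W_x$. Outside a set of at most $\mu_x\ell$ points $t$, two facts hold: $g^{M-1}[t]\in U_{M-1}(t)$, and $y_x$ is not exceptional for this space. By (2), $g^{M-1}[t]$ vanishes at $\omega^iy_x$ for $0\le i<r$, so it is zero. Using (2) again gives $(g|_y)[t]=0$.

**4.** Suppose that $h\in Z$ and $h|_v=0$ for all $v\in S$. By (1), $h[t]$ has $\mu_x\ell$ zeros in $E^{M-2}(w')$. By item 3, it has $(n-\mu_x)\ell$ further zeros in $E^{M-2}(w)$. Its degree is less than $n\ell$, so $h=0$. ∎

Theorem 3.1 can now be proved.

*Proof of Theorem 3.1.* The two estimates
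$$F_{2k}(\rho)\lesssim(\rho+r)\,r^kn^{k-1},\qquad P_{2k+1}\lesssim r^{k+1}n^k\tag{5}$$
are proved together by induction on the order. Lemma 3.2 is the case $k=1$.

Let $M\ge4$, let $W\subset V_M$ be admissible at $w$, and apply Lemma 3.5. For $y\in E(x)$, put $Z_y=\operatorname{in}_yW_x$. The point $y$ determines $x=y^n$. The space $Z_y\subset V_{M-2}$ is admissible at $y$, and $\dim W_x=\sum_{y\in E(x)}\dim Z_y$.

**Even order $M=2k$.** Here $W$ is also assumed to be $\rho$-thin at $w$. Only $O(r)$ points $x$ satisfy $x=w$ or $\mu_x>n/2$, and each of them has $\dim W_x\le P_{M-1}$. Fix any other $x$.

For each $t\in E^{M-2}(x)$, the space $W_x^{M-1}[t]$ has at most $\rho$ pivots in $E(x)$. Thus at most $2\rho$ points $y$ are pivots for more than half of these $t$.

Take any other $y$ and any $h\in Z_y$. By (2), $h[t]$ vanishes on at least half of $E^{M-2}(x)$. By Lemma 3.5(3), it vanishes on at least half of $E^{M-2}(w)$. The two sets are disjoint, so $h[t]$ has at least $n^{M-2}$ zeros and $h=0$. Consequently, at most $2\rho$ of the spaces $Z_y$ with $y\in E(x)$ are non-zero.

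Suppose first that $M\ge6$. For $y\ne w$, Lemma 3.5(4) with $S\subset E(y)$ gives $\dim Z_y\le\mu_xP_{M-3}$. The value $y=w$ occurs at most once, and it contributes at most $F_{M-2}(\rho)$. Adding the terms of Lemma 3.5(1) gives
$$F_M(\rho)\lesssim rP_{M-1}+rn\,F_{M-2}(\rho)+\rho\,rn\,P_{M-3}\lesssim(\rho+r)r^kn^{k-1}.$$

Suppose now that $M=4$. For $v\in E(x)$, write $W_x^{13}[v]\subset U(v)\otimes V+V\otimes U'(v)$. By Lemma 3.1, $Z_y|_v\subset U(v)$ unless $y$ is a pivot of $U'(v)$. At most $2r$ points $y$ are such pivots for more than half of the points $v$, and each contributes at most $F_2(\rho)$.

For any other $y$, choose $S\subset E(x)$ to consist of $\mu_x\le n/2$ points $v$ for which $y$ is not a pivot. Lemma 3.5(4) gives $\dim Z_y\le r\mu_x$. Therefore
$$F_4(\rho)\lesssim rP_3+rn\,F_2(\rho)+\rho r\cdot rn\lesssim(\rho+r)r^2n.$$

**Odd order $M=2k+1$.** For each $x$, list $E(x)$ in order as $\eta_0,\dots,\eta_{n-1}$. Only $O(rn)$ pairs $(x,j)$ satisfy $x=w$, $\eta_j=w$ or $j\le\mu_x$. Each of them has $\dim Z_{\eta_j}\le P_{M-2}$.

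Fix any other pair. If $g\in W_x$ satisfies $g|_{\eta_i}=0$ for all $i<j$, then $g=h\prod_{i<j}(z_{M-1}-\eta_i)$. For $a\le M-2$, it follows that
$$g^a[t]=h^a[t]\prod_{i<j}(t^\ell-\eta_i),\qquad\deg_t h^a[t]<(n-j)\ell.$$
If $t\in E^{M-2}(w)$, then $t^\ell$ lies in $E(w)$, which is disjoint from $E(x)$. The product is then non-zero, so $h^a[t]\in W_x^a[t]$.

By Lemma 3.5(2), Lemma 3.4 applies with $\mu=\mu_x$ and $U(t)=W_x^a[t]$. These data do not depend on $j$. Adding the resulting bounds over $a$ gives integers $\rho_{x,j}$ with
$$\sum_{j>\mu_x}\rho_{x,j}\le Mrn.$$
For every $a\le M-2$ and every $t\in\mathbb C$, the vectors $g^a[t]$ above span a space of dimension at most $\rho_{x,j}$. By (1), $Z_{\eta_j}$ is therefore $\rho_{x,j}$-thin at $\eta_j$.

Lemma 3.5(4) with $S\subset E(\eta_j)$ now gives $\dim Z_{\eta_j}\le\mu_xF_{M-3}(\rho_{x,j})$. Adding the terms of Lemma 3.5(1) gives
$$P_M\lesssim rn\,P_{M-2}+\sum_x\mu_x\sum_{j>\mu_x}(\rho_{x,j}+r)\,r^{k-1}n^{k-2}\lesssim r^{k+1}n^k.$$
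This proves (5).

**Passage to $\mathfrak T_r$.** Every space is $n$-thin, so $P_{2k}=F_{2k}(n)$. Hence $P_N\lesssim r^{\lceil N/2\rceil}n^{\lfloor N/2\rfloor}$ for all $N$.

For $\mathcal B\in\mathfrak T_r$ with polynomial $f$, let $T(\mathcal B)$ consist of all $g\in V_N$ with
$$g^{ab}[t]\in U\otimes V+V\otimes U'\qquad\text{for all }a<b\text{ and }t\in E^{N-2}(1),$$
where $U$ and $U'$ are the column and row spaces of $f^{ab}[t]$. The right side is the tangent space at $f^{ab}[t]$ to the matrices of the same rank. The space $T(\mathcal B)$ is admissible at $1$.

Partition $\mathfrak T_r$ into finitely many smooth semialgebraic manifolds on which every Fourier slice has constant rank. The tangent space at $\mathcal B$ to its manifold consists of real elements of $T(\mathcal B)$. Real tensors that are independent over $\mathbb R$ are also independent over $\mathbb C$. Therefore $D_N(n,r)\le P_N$. ∎

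## 4 Lower bound on the degrees of freedom

**Theorem 4.1 (Linear spaces of low N-tubal rank).** Suppose that $N\le6$ or $r\ge9$. Then $\mathfrak T_r$ contains a linear space of dimension $\gtrsim r^{N-\lceil N/3\rceil}n^{\lceil N/3\rceil}$. In particular,
$$D_3(n,r)=\Theta(r^2n),\qquad D_4(n,r)=\Theta(r^2n^2),\qquad D_5(n,r)=\Theta(r^3n^2),$$
and $D_7(n,r)=\Theta(r^4n^3)$ for $r\ge9$.

The construction stores one frequency in three consecutive modes, so that it can still be read when any two of them are left unevaluated.

*Proof.* **Construction.** Put $k=\lceil N/3\rceil-1$, $e=N-3k\in\{1,2,3\}$ and $d=\lfloor(r-1)/4\rfloor$. Group the variables after $z_e$ into consecutive blocks $(x_i,y_i,v_i)$ for $1\le i\le k$. Put $c_i=x_{i+1}$ for $i<k$, and $c_k=1$. For $s\in\{0,d\}$, let
$$\pi_s(z,\zeta)=\frac{z^n-\zeta^n}{\prod_{|l|\le s}(z-\omega^l\zeta)}.$$
This is a real homogeneous polynomial of degree $n-2s-1$. For $0\le j<n$, define
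$$\Phi_j(x,y,v;c)=\sum_{\zeta\in E(c)}\zeta^j\,\pi_d(x,\zeta)\,\pi_d(y,\zeta)\,\pi_0(v,\zeta).$$
The sum of $\zeta^l$ over $E(c)$ is $nc^{l/n}$ if $n$ divides $l$, and zero otherwise. Hence $\Phi_j$ is a real polynomial of degree at most $3$ in $c$.

Consider the products
$$\varphi(z_1,\dots,z_e)\prod_{i=1}^k x_i^{\alpha_i}y_i^{\gamma_i}\,\Phi_{j_i}(x_i,y_i,v_i;c_i).\tag{6}$$
Here $\varphi$ is a monomial of degree less than $n$ in $z_1$ and less than $r$ in each of its other variables. The remaining parameters satisfy
$$0\le j_i<n,\qquad0\le\gamma_i\le2d,\qquad0\le\alpha_1\le2d,\qquad0\le\alpha_i\le2d-3\quad(i\ge2).$$
The last range is needed only when $N\ge7$, and then $d\ge2$. Every product has degree less than $n$ in each variable. Let $L$ be their real span.

**Rank.** Take $f\in L$, a pair $a<b$, and $t\in E^{N-2}(1)$. If $b\le e$, then $f$ has degree less than $r$ in $z_b$, so $f^{ab}[t]$ has rank at most $r$.

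Otherwise $z_b$ belongs to some block $i$. All later variables are evaluated, so $c_i$ has a numerical value. At least one variable of block $i$ is evaluated, and the last such variable takes a value $\xi\in E(c_i)$. In each $\Phi_{j_i}$, only the terms with $\zeta=\omega^l\xi$ and $|l|\le d$ survive.

Hence $f^{ab}[t]$ vanishes whenever $z_b\in E(c_i)$ is not of the form $\omega^l\xi$ with $|l|\le2d$. Evaluation on $E(c_i)$ is an invertible change of basis in $V$. The rank is therefore at most $4d+1\le r$, which shows that $L\subset\mathfrak T_r$.

**Dimension.** Fix $c\ne0$. A linear combination of the polynomials $x^\alpha y^\gamma\Phi_j(x,y,v;c)$ has the form
$$\sum_{\zeta\in E(c)}\Lambda(x,y,\zeta)\,\pi_d(x,\zeta)\pi_d(y,\zeta)\pi_0(v,\zeta),\qquad\deg_\zeta\Lambda<n.$$
If it is zero, then setting $v=\zeta$ gives $\Lambda(x,y,\zeta)=0$ for every $\zeta\in E(c)$. Thus $\Lambda=0$, and these polynomials are independent.

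Now take a linear relation among the products (6), and separate it according to $\varphi$. Fix the variables of blocks $2,\dots,k$ at arbitrary non-zero values. The coefficient of each factor from block $1$ must then vanish, so it vanishes identically. Repeating this for the later blocks shows that the products are independent.

Finally, $2d+1\ge r/4$, and $2d-2\ge r/6$ when $d\ge2$. Therefore
$$\dim L\gtrsim nr^{e-1}(r^2n)^k=r^{N-k-1}n^{k+1}.$$
For $N=3,4,5,7$, the exponents $\lceil N/3\rceil$ and $\lfloor N/2\rfloor$ coincide, so Theorem 3.1 gives the matching upper bounds. ∎

## 5 Recovery analysis of the rank model and the MPCP model

Let $\mathcal A$ be a linear measurement map, and let the weights $\beta_q\ge0$ sum to one. The two models are
$$\min_{\mathcal X}\ \sum_q\beta_q\operatorname{rank}_t(\mathcal X_{<q>})\quad\text{s.t.}\quad\mathcal A(\mathcal X)=\mathcal A(\mathcal B),\tag{7}$$
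$$\min_{\mathcal X}\ \sum_q\beta_q\|\mathcal X_{<q>}\|_{\tau p}\quad\text{s.t.}\quad\mathcal A(\mathcal X)=\mathcal A(\mathcal B).\tag{8}$$
In [4], $\mathcal A$ samples entries. Following [8], the models are compared here under $m$ Gaussian measurements, meaning that the matrix of $\mathcal A$ has independent standard normal entries.

**Theorem 5.1 (Recovery by the rank model).** Let $\mathcal B\in\mathfrak T_r$.

**1.** Suppose that all weights are positive, and put $r'=\min\{n,\lfloor r/\min_q\beta_q\rfloor\}$. If $m>D_N(n,r')$, then $\mathcal B$ is almost surely the unique solution of (7). With equal weights, $O(r^{\lceil N/2\rceil}n^{\lfloor N/2\rfloor})$ measurements suffice.

**2.** Consider the tensors whose Fourier slices have ranks at most those of the corresponding slices of $\mathcal B$. Some set of $O(r^{\lceil N/2\rceil}n^{\lfloor N/2\rfloor})$ entries makes $\mathcal B$ an isolated completion among them.

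*Proof.* **1.** The argument is the standard dimension count (compare [8, 14]). Any competitor with no larger objective lies in $\mathfrak T_{r'}$. The pairs $(\mathcal A,\mathcal X)$ with $\mathcal X\in\mathfrak T_{r'}\setminus\{\mathcal B\}$ and $\mathcal A(\mathcal X-\mathcal B)=0$ form a semialgebraic set. Its dimension is at most
$$D_N(n,r')+m(n^N-1)<mn^N.$$
Its projection to the space of maps $\mathcal A$ therefore has measure zero. Equal weights give $r'\lesssim r$, and Theorem 3.1 applies.

**2.** Choose $\dim T(\mathcal B)\le P_N$ entries that determine the elements of $T(\mathcal B)$. Suppose that other completions $\mathcal B_i$ converge to $\mathcal B$. By lower semicontinuity of rank, their slices eventually have the same ranks as those of $\mathcal B$. A limit point of $(\mathcal B_i-\mathcal B)/\|\mathcal B_i-\mathcal B\|_F$ is then a non-zero element of $T(\mathcal B)$ that vanishes on the chosen entries. This is a contradiction. ∎

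**Theorem 5.2 (Failure of the MPCP model).** Let $r\ge2$. Let $\mathcal B\in\mathfrak T_r$ be non-zero, and suppose that every Fourier slice has $r$-th singular value at least $\sigma=\|\mathcal B\|_F/\sqrt{3r}$. If
$$m\le rn^{N-1}/192,$$
then, with probability at least $1-2\exp(-rn^{N-1}/384)$, the tensor $\mathcal B$ is not a solution of (8) for any $\tau$, any $p$ and any weights.

An example is the tensor with $\mathcal B_{j,\dots,j}=1$ for $j<r$ and zeros elsewhere. Each of its Fourier slices has $r$ singular values equal to $1$.

*Proof.* Let $s$ be the largest odd integer less than $r$, so that $s\ge r/3$. Let $H$ be the space of real tensors whose polynomial vanishes at every $z_N\in E(1)$ other than the points $\omega^l$ with $|l|\le(s-1)/2$. Its dimension is $\Delta=sn^{N-1}$, and $m\le\Delta/64$.

Every unfolding of $\mathcal X\in H$ has at most $sn^{N-2}$ non-zero singular values in all its Fourier slices together. Indeed, if the pair contains mode $N$, every slice has rank at most $s$. Otherwise $z_N$ is evaluated in $E(1)$, and at most a fraction $s/n$ of the slices are non-zero.

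By Parseval's identity, the squares of these singular values sum to $n^{N-2}\|\mathcal X\|_F^2$. The function $\psi_{\tau,p}$ is concave, non-decreasing and zero at the origin. The Jensen and Cauchy–Schwarz inequalities therefore give
$$\|\mathcal X_{<q>}\|_{\tau p}\le s\,\psi_{\tau,p}\big(\|\mathcal X\|_F/\sqrt s\big)\qquad\text{for all }q.\tag{9}$$

By the standard Gaussian estimates [15, Theorem II.13], each of the inequalities
$$\|\mathcal A(\mathcal B)\|_2\le(\sqrt m+u)\|\mathcal B\|_F,\qquad\sigma_m(\mathcal A|_H)\ge\sqrt\Delta-\sqrt m-u$$
fails with probability at most $e^{-u^2/2}$. Take $u=\sqrt\Delta/8$, which gives the stated probability.

When both inequalities hold, the minimum-norm solution $\mathcal X\in H$ of $\mathcal A(\mathcal X)=\mathcal A(\mathcal B)$ satisfies
$$\|\mathcal X\|_F\le\frac{\sqrt\Delta/4}{3\sqrt\Delta/4}\|\mathcal B\|_F=\frac{\|\mathcal B\|_F}3\le\sigma\sqrt s.$$
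By (9), its objective is at most $s\psi_{\tau,p}(\sigma)$. The objective of $\mathcal B$ is at least $r\psi_{\tau,p}(\sigma)$, which is strictly larger. The competitor $\mathcal X$ does not depend on $\tau$, $p$ or the weights. ∎

**Remark 5.1.** The proof applies to every concave non-decreasing penalty that vanishes exactly at zero. This includes the minimax concave, logarithmic and Schatten-$p$ penalties. It also includes WSTNN, for which a bound of the same order already follows from [8]. The loss comes from averaging over slices: the objective in (8) is a surrogate for the average rank of [16], whereas Theorem 3.1 uses a rank bound on every slice.

## 6 Discussion

### 6.1 Effect of merging the modes

To isolate the effect of merging, replace the DFT of length $n^{N-2}$ by a DFT of length $n$ along each of the $N-2$ modes, as in [9]. Every evaluated variable then ranges independently over $E(1)$. Let $D_N^{\rm sep}(n,r)$ be the dimension of the set of real tensors whose resulting slices all have rank at most $r$.

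**Theorem 6.1 (Separable transform).** $D_N^{\rm sep}(n,r)=\Theta(r^2n^{N-2})$.

*Proof.* Partition the set as in the proof of Theorem 3.1. For each of the $n^{N-3}$ choices of $z_4,\dots,z_N\in E(1)$, the tangent vectors restrict into a subspace of $V_3$ that is admissible at $1$. Lemma 3.2 gives the upper bound $8r^2n^{N-2}$.

For the lower bound, put $n'=\lfloor(n-1)/2\rfloor$, $s=\min\{r,n'\}$ and $K=\lfloor n'/s\rfloor$. Choose disjoint sets $I_1,\dots,I_K\subset\{\omega,\dots,\omega^{n'}\}$ of size $s$. The greedy Gilbert–Varshamov construction gives at least $K^{N-2}/\binom N2$ words $(i_1,\dots,i_N)\in\{1,\dots,K\}^N$, any two of which differ in at least three places.

Prescribe arbitrary values of $f$ on the corresponding boxes $I_{i_1}\times\dots\times I_{i_N}$. Assign the conjugate values on the conjugate boxes, and zero on the rest of the grid. Then $f$ is real. Each coordinate plane meets at most one box, so each slice has rank at most $s$. These tensors form a space of dimension at least $s^NK^{N-2}/\binom N2\gtrsim r^2n^{N-2}$. ∎

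Table 1 compares the three priors. The two transforms first differ in order of growth at $N=5$, the order of light field data.

**Table 1.** Order of the degrees of freedom as $n$ grows, for fixed $r\ge9$.

| Order $N$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| One unfolding | $n^2$ | $n^3$ | $n^4$ | $n^5$ | $n^6$ |
| All pairs, separable DFT | $n$ | $n^2$ | $n^3$ | $n^4$ | $n^5$ |
| All pairs, merged tube (N-tubal rank) | $n$ | $n^2$ | $n^2$ | $n^2$ to $n^3$ | $n^3$ |

### 6.2 Scope of the results

The results concern exact rank and equal side lengths. Neither stability under noise nor an efficient algorithm for (7) is claimed. The global recovery statements use Gaussian measurements, and for sampled entries only the local statement of Theorem 5.1(2) is proved. Theorem 5.2 concerns the order of the sample size, so it is consistent with the empirical gains of MPCP over WSTNN reported in [4].

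## 7 Conclusion

Merging modes into a single Fourier tube makes low N-tubal rank a much stronger condition than its separable counterpart. At fixed rank, the degrees of freedom are at most of the order of the square root of the number of entries. They are determined up to constants at orders three, four and five, and at order seven for $r\ge9$. The rank model turns this rigidity into a sampling gain, and the MPCP relaxation loses that gain for every choice of parameters. Two problems remain: to find the exact exponent for $N=6$ and $N\ge8$, and to find a tractable method that retains the gain.
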